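# The Price of Age-Blind Offloading in Mobile Edge Computing: A Tight Factor of 2.018… under Task-Indexed Markov Load

Claude

*Autonomous unpublished manuscript*

## Abstract

In the age-minimal mobile edge computing (MEC) architecture of Jin, Tang, Zhang, and Wang (AAAI 2024), a device chooses its waiting time from the last task delay alone, and its offloading target from the edge load alone. The scheduler never sees the *Age of Information (AoI)* that it is meant to minimize. We determine how much this split can cost a single device that drops no tasks, by comparing the best deterministic stationary split policy with the best history-dependent policy. Suppose that the observed load is a finite controlled Markov chain that advances once per task and is unaffected by waiting. Then the worst-case AoI ratio is exactly $\rho^*=2.018\ldots$, the value of an explicit three-variable program. If the load is drawn independently for each task, no policy improves on the best split policy by more than 12%, and an improvement of 11.8% is possible. If the load depends on the waiting time, the ratio is unbounded. In that case, for finite delay and waiting sets, showing the load to the waiting rule brings the worst-case ratio down to exactly 3. Our extremal instances are abstract load models rather than FIFO networks.

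## 1 Introduction

### Background and Motivations

A device that relies on edge servers for fresh results must decide when to generate each task and where to process it. Jin et al. (2024) optimize both decisions with fractional reinforcement learning (RL). They report AoI reductions of up to 57.6% over non-fractional benchmarks.

Their policies have a particular form. A *generator* maps the delay of the previous task to a waiting time, and a *scheduler* maps the current queue lengths to an offloading action. This lets one network learn the continuous decision and another learn the discrete one.

The split also discards information. If a task is generated when the AoI is $L$, then each extra second of its delay adds $L$ to the area under the age curve. A device with stale information should therefore favor a node with a small mean delay. A device with fresh information can afford a slower but more predictable node. A scheduler that sees only queue lengths cannot tell these situations apart, and better training cannot repair that.

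**Key Question.** *By how much can any policy improve on the best policy in this architecture?*

### Solution Approach and Contributions

We study one device and represent all other devices by an edge load process. The difficulty is the term of the AoI that couples consecutive tasks. An age-aware scheduler can arrange for long and short delays to alternate, whereas an age-blind one may be forced into long runs of each. We bound the effect of any such rearrangement by a pointwise inequality. The optimality conditions of the best inequality then give the parameters of a matching instance.

- *Exact Price under Markov Load:* For finite, observed, task-indexed Markov load, the worst-case ratio between the best split policy and the optimum is a constant $\rho^*\in(2.018,2.019)$ (Theorem 1). It does not depend on the number of nodes, the mixing time, or the range of delays.
- *A Cost That Attains It:* In that model, one waiting threshold and a fractional Markov decision process (MDP) on the load states suffice for the upper bound.
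- *Memoryless Load:* If the load is independent across tasks, the largest possible AoI reduction lies between 11.8% and 12% (Theorem 2). This includes routing over any number of routes with independent delays of finite variance.
- *Waiting-Dependent Load:* Here the architecture has no constant guarantee. With finite delay and waiting sets, letting the generator see the load gives a tight factor of 3 (Theorem 3).

These results concern what the policy class can express. They do not assert that a particular learning algorithm finds its best member.

## 2 Literature Review

**Updating and Offloading:** Yates (2015) and Sun et al. (2017) showed that waiting can reduce AoI. Sun et al. solved the single-channel problem for Markov delays that do not depend on waiting. They proved that a threshold rule is optimal for i.i.d. delays, and observed that the correlation between delays matters. Our main model adds offloading control and an observed load state to theirs. The split architecture is due to Jin et al. (2024), and its multi-agent extension (Jin et al. 2024b) also shows the queue lengths to the generator. *We ask how far the best split policy is from the unrestricted optimum.*

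**Age-Dependent Server Selection:** Pan et al. (2021) studied age-dependent choice between heterogeneous channels. The closest work to our memoryless case is Atasayar et al. (2025), who characterized optimal joint sampling and routing and showed that combining routes can beat every single route. Akar, Cosandal, and Ulukus (2025) analyzed age-dependent server selection for general age costs. A recent preprint (arXiv:2612.16565) compares age-threshold offloading with age-oblivious benchmarks. *This literature shows that knowing the age helps. We know of no earlier distribution-free bound on how much it helps in these models.*

**Fractional MDPs and Restricted Policies:** We use the linearization of Dinkelbach (1967); see Ren and Krogh (2005) for fractional MDPs. Singh, Jaakkola, and Jordan (1994) showed that stationary policies with partial observations can be arbitrarily bad in general. Our hard instance borrows their idea of rewarding an alternation that a stationary policy cannot carry out. *For AoI under task-indexed Markov load, we show that the loss is bounded and find its exact supremum.*

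## 3 System Model

### Device Model

Let $\mathcal S$ be a finite set of load states, such as queue-length vectors. Let $\mathcal X$ be a finite set of offloading actions, which may include local processing.

When task $k$ is generated, the scheduler observes $s_k\in\mathcal S$ and chooses $x_k\in\mathcal X$. The task finishes after a delay $Y_k>0$. The generator then waits for a time $Z_{k+1}\ge0$ before generating the next task. Unlike Jin et al., we neither drop tasks nor cap the waiting time.

### Edge Load Model

**Definition 1 (Task-Indexed Markov Load).** The state $s_1$ is fixed. Given the history up to the choice of $x_k$, the pair $(Y_k,s_{k+1})$ has a law $P(\cdot\mid s_k,x_k)$ under which $Y_k$ has a finite second moment. The state $s_{k+1}$ is revealed when task $k+1$ is generated. The load is *memoryless* if $s_{k+1}$ has a fixed law $\mu$, independently of $Y_k$ and the history.

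Section 6 allows the load to depend on the waiting time as well.

### Age of Information

Let $L_k=Y_k+Z_{k+1}$, which is the AoI when task $k+1$ is generated. The corresponding trapezoid under the age curve has area
$$A_k=\tfrac12L_k^2+L_kY_{k+1}.$$
The average AoI of a policy $\pi$ is the ratio of expectations
$$\Delta(\pi)=\liminf_{K\to\infty}\frac{\sum_{k\le K}\mathbb E A_k}{\sum_{k\le K}\mathbb E L_k}.$$
We consider only policies with $\mathbb EL_k^2<\infty$ for every $k$.

### Problem Formulation

A *split policy* has the form $Z_{k+1}=f(Y_k)$ and $x_k=\sigma(s_k)$, for deterministic maps $f$ and $\sigma$. Let $\Delta^{\rm sp}$ be the infimum of $\Delta$ over split policies. Let $\Delta^*$ be the infimum over all causal policies, which may randomize and use the entire history.

We seek the supremum of $\Delta^{\rm sp}/\Delta^*$. This ratio is well defined, since the Cauchy–Schwarz inequality gives $\Delta^*\ge\frac12\min_{s,x}\mathbb E[Y\mid s,x]>0$.

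## 4 The Exact Price under Markov Load

### Dinkelbach's Reformulation

Write $\langle U\rangle=\lim_K K^{-1}\sum_{k\le K}\mathbb EU_k$. Under a split policy, $(s_k)$ is a finite Markov chain, so the averages that we use exist. In particular, $\Delta-\gamma$ has the same sign as $\langle A-\gamma L\rangle$.

We use two standard facts. First, for $y\ge0$ and real $b$,
$$\min_{L\ge y}\,(L^2-2bL)=(y-b)_+^2-b^2, \tag{1}$$
and the minimum is attained at $L=\max(y,b)$. The second fact is the following.

**Lemma 1 (Puterman 1994, Section 9.1).** *Every MDP with finite state and action sets has a deterministic stationary policy whose average expected cost, from each initial state, is at most the lower limit of the average expected costs of any randomized history-dependent policy.*

### Single-Task Reformulation

The *threshold policy* $(\sigma,\tau)$ is the split policy with $L_k=\max(Y_k,\tau)$. We score it by replacing $Y_{k+1}$ with $Y_k$ in the area:
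$$J(\sigma,\tau)=\frac{\langle \frac12L_k^2+L_kY_k\rangle}{\langle L_k\rangle}.$$
The true area involves two offloading decisions, while this cost involves one. For fixed $\tau$, minimizing $J$ is therefore an average-cost fractional MDP on $\mathcal S$ alone.

### Main Result

**Definition 2.** For $\rho\in[2,3)$, $\theta\in\mathbb R$, and $\lambda>3$, put $w=\rho\theta-\theta^2/2$ and
$$\Psi_1=\frac{(\theta+\lambda)^2}{2\lambda}-2w,\qquad \Psi_2=\frac{(\lambda-\rho)^2}{2(\lambda-3)}-w .$$
The triple $(\rho,\theta,\lambda)$ is *feasible* if $\Psi_1\le0$ and $\Psi_2\le0$. Let $\rho^*$ be the infimum of $\rho$ over feasible triples.

**Theorem 1 (Exact Price of the Split).** *We have $2.018<\rho^*<2.019$, and the following hold.*

*(a) For every task-indexed Markov load, each threshold policy satisfies $\Delta(\sigma,\tau)\le J(\sigma,\tau)$, and*
$$\Delta^{\rm sp}\le\inf_{\sigma,\tau}J(\sigma,\tau)\le\rho^*\Delta^*.$$

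*(b) The supremum of $\Delta^{\rm sp}/\Delta^*$ over task-indexed Markov loads equals $\rho^*$. This remains true with two actions and at most three delay values.*

Thus, in this model, no policy reduces the AoI of the best split policy by 50.5%, and a reduction of 50.4% is sometimes possible. The policy that achieves the latter never waits. It only compares the current age with a threshold when offloading.

Three lemmas give the theorem. The first compares the single-task cost with the least possible cost of two consecutive delays.

**Lemma 2 (Two-Delay Inequality).** *Let $(\rho,\theta,\lambda)$ be feasible with $\rho\le2.019$. Put $\ell(y)=\max(y,\theta)$ and*
$$u(y)=\tfrac12\ell(y)^2+\ell(y)y-\rho\,\ell(y),$$
$$W(y,y')=(y+y'-1)_+^2-\tfrac12(1-y)^2-\tfrac12(1-y')^2.$$
*Then $u(y)+u(y')\le\lambda W(y,y')$ for all $y,y'\ge0$.*

For the lower bound, call $(\alpha,c_1,c_2)$ a *witness for $\rho$* if $0\le\alpha<1$, $1<c_1<2\le c_2$, and, with $m=\alpha c_1/(1+\alpha)$,
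$$\alpha c_1^2+(1-\alpha)c_2^2\le2\big(\alpha c_1+(1-\alpha)c_2\big), \tag{2}$$
$$V:=(1-\alpha)\big(\tfrac32c_2^2-\rho c_2\big)-\tfrac12(1+\alpha)(\rho-m)^2>0. \tag{3}$$

**Lemma 3 (Duality).** *Every $\rho\in[2,\rho^*)$ has a witness.*

### The Hard Instance

Given $(\alpha,c_1,c_2)$ and a large integer $n$, set
$$H=n^3,\qquad \eta=n^{-5},\qquad \varepsilon_1=\frac1{1+\alpha},\qquad \varepsilon_2=\frac1n .$$
A state of the instance $I_n$ is a pair $(j,i)$, with a regime $j\in\{1,2\}$ and a congestion level $i\in\{-H,\dots,H\}$. The initial state is $(2,0)$.

The two actions request a *fast* or a *slow* task. The request is granted if $|i|<H$. At $i=-H$ every task is fast, and at $i=H$ every task is slow.

- A fast task has delay $1/n$. With probability $\varepsilon_j$ it raises $i$ by one.
- A slow task has delay $c_j$. With probability $\varepsilon_j$ it lowers $i$ by one.
- After each task, independently with probability $\eta$, the state is reset. It then becomes $(1,0)$ with probability $\alpha$, and $(2,0)$ otherwise.

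Every policy must make about half of its tasks slow. An age-aware scheduler can alternate fast and slow tasks. A split scheduler can switch only when the state changes.

**Lemma 4 (Separation).** *If $(\alpha,c_1,c_2)$ is a witness for $\rho\in[2,3)$, then $I_n$ has $\Delta^*\le1+O(1/n)$, and $\Delta^{\rm sp}\ge\rho$ for all large $n$.*

Most of the gap survives randomization.

**Proposition 1.** *Allow $f$ and $\sigma$ to randomize, independently of each other and across tasks. The worst-case ratio over task-indexed Markov loads is still at least $2\sqrt2-1>1.828$.*

Appendix A proves Lemmas 2 and 3 and Theorem 1. Appendix B proves Lemma 4 and Proposition 1.

## 5 Memoryless Load

The instance $I_n$ relies on congestion that persists between tasks. Without persistence, the split architecture is close to optimal.

**Theorem 2 (A 12% Ceiling).** *Every memoryless load satisfies $\Delta^*\ge0.88\,\Delta^{\rm sp}$. Moreover, over memoryless loads,*
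$$1.1339<\frac{7104}{6265}\le\sup\frac{\Delta^{\rm sp}}{\Delta^*}\le\frac{25}{22}<1.1364 .$$
*The lower bound needs only one load state and two actions.*

With one load state, a split policy always uses the same node. Theorem 2 therefore applies to any finite set of always-available routes with independent delays of finite variance. The best single route, with optimal waiting, is within a factor $25/22$ of optimal joint sampling and routing. The proof is in Appendix C.

## 6 Waiting-Dependent Load

We now let the load change during the wait. Delays take values in a finite set, and waiting times lie in a finite set containing $0$. The delay and the load at completion, $(Y_k,s'_k)$, have law $P(\cdot\mid s_k,x_k)$. The next state $s_{k+1}$ has law $Q(\cdot\mid s'_k,Z_{k+1})$. Causal policies observe $s'_k$.

Let $\Delta^{\rm sp+}$ be the least AoI among deterministic policies of the form $Z_{k+1}=f(Y_k,s'_k)$ and $x_k=\sigma(s_k)$.

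**Theorem 3.** *In this finite model:*

*(a) For every $R>1$, some instance with delays in $\{1,R\}$ has $\Delta^{\rm sp}/\Delta^*\ge R/12$.*

*(b) The supremum of $\Delta^{\rm sp+}/\Delta^*$, over all instances and waiting sets, equals $3$.*

Hiding the load from the generator can thus be arbitrarily costly, whereas hiding only the age from the scheduler costs a bounded factor. The proof is in Appendix D.

## 7 Conclusion

We have measured how far the best policy in the architecture of Jin et al. can be improved, for one device that drops no tasks. The worst-case factor is exactly $2.018\ldots$ under task-indexed Markov load, and lies between $1.1339$ and $1.1364$ under memoryless load. Under waiting-dependent load it is unbounded, and in the finite model a load-aware generator reduces it to 3. The exact constants for memoryless load and for randomized split policies remain open. So does the price in a multi-device FIFO network, where queue lengths need not form a Markov state.

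## Appendix A: Proof of Theorem 1

Completing squares gives
$$\Psi_1=\max_{c\in\mathbb R}\big[\theta c-2w+\lambda(c-\tfrac12c^2)\big],\qquad 
\Psi_2=\max_{c\in\mathbb R}\big[\tfrac32c^2-\rho c-w+\lambda(c-\tfrac12c^2)\big]. \tag{4}$$
The maximizers are $c_1=1+\theta/\lambda$ and $c_2=(\lambda-\rho)/(\lambda-3)$, respectively.

At $(\rho,\theta,\lambda)=(2.019,\,1.67,\,3.84)$ we have $w=1.97728$, $\Psi_1<-0.001$, and $\Psi_2<-0.003$. By continuity, $\rho^*<2.019$.

### Proof of Lemma 2

We first show that $\theta>1.625$ and $\lambda<2w$. Since $(\lambda-\rho)^2\ge4(\lambda-3)(3-\rho)$, the condition $\Psi_2\le0$ gives
$$w\ge2(3-\rho)\ge1.962 .$$
Hence $\theta>0$ and $2.019\,\theta-\theta^2/2\ge1.962$. The left side is increasing on $[0,1.625]$ and is below $1.961$ at $1.625$. So $\theta>1.625$.

It follows that $w/\theta=\rho-\theta/2<1.2065<(1+\sqrt2)/2$, that is, $\theta/(2w)>\sqrt2-1$. With $v=\lambda/(2w)$, the condition $\Psi_1\le0$ reads $\theta/(2w)\le\sqrt{2v}-v$. The right side is at most $\sqrt2-1$ for $v\ge1$. Thus $\lambda<2w$.

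Next,
$$u(y)=\begin{cases}\theta y-w,&y\le\theta,\\ \tfrac32y^2-\rho y,&y\ge\theta.\end{cases}$$
This function is convex because $3\theta-\rho\ge\theta$. With $t=y+y'$, we therefore have $u(y)+u(y')\le u(0)+u(t)$. Also, $W(y,y')=W(t,0)+yy'\ge W(t,0)$. It suffices to prove
$$F(t):=u(0)+u(t)-\lambda W(t,0)\le0\qquad\text{for all }t\ge0.$$

For $t\ge1$ we have $W(t,0)=t^2/2-t$. By (4), $F\le\Psi_1\le0$ on $[1,\theta]$, and $F\le\Psi_2\le0$ on $[\theta,\infty)$. On $[0,1]$ the function $F$ is convex, with $F(0)=\lambda-2w<0$ and $F(1)\le0$. ∎

### Proof of Lemma 3

Fix $\rho\in[2,\rho^*)$. We have $\Psi_2\to\infty$ as $|\theta|\to\infty$, $\lambda\downarrow3$, or $\lambda\to\infty$. Hence $\max(\Psi_1,\Psi_2)$ attains a minimum value $\psi$ at some $(\theta,\lambda)\in\mathbb R\times(3,\infty)$. No triple with this $\rho$ is feasible, so $\psi>0$.

The first-order condition for a maximum of two smooth functions gives $\alpha\in[0,1]$ with
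$$\alpha\nabla\Psi_1+(1-\alpha)\nabla\Psi_2=0,\qquad \alpha\Psi_1+(1-\alpha)\Psi_2=\psi .$$
Let $c_1,c_2$ be the maximizers in (4). The $\theta$ and $\lambda$ components of the gradient equation are
$$\alpha c_1=(1+\alpha)(\rho-\theta),\qquad \alpha(c_1-\tfrac12c_1^2)+(1-\alpha)(c_2-\tfrac12c_2^2)=0. \tag{5}$$
The first says that $\theta=\rho-m$. The second is (2) with equality. Substituting both into (4) gives
$$\psi=(1+\alpha)(\theta m-w)+(1-\alpha)(\tfrac32c_2^2-\rho c_2)=V,$$
because $\theta m-w=-\theta^2/2$. This proves (3).

It remains to check the ranges. If $\theta\le0$, then $c_1\le1$ and $m\le1/2$, which contradicts $\theta=\rho-m$. So $\theta>0$, and hence $c_1>1$ and $m\ge0$. Then $\theta\le\rho<\lambda$, so $c_1<2$ and $c_1-c_1^2/2>0$. Since $c_2>0$, the second equation in (5) now forces $\alpha<1$ and $c_2\ge2$. ∎

### Proof of Theorem 1(a)

The function $\Lambda(y)=\int_0^y\max(t,\tau)\,dt$ is convex. Under the threshold policy $(\sigma,\tau)$, this gives
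$$L_k(Y_{k+1}-Y_k)\le\Lambda(Y_{k+1})-\Lambda(Y_k).$$
The right side telescopes, and $\sup_k\mathbb EY_k^2<\infty$. Hence $\langle L_kY_{k+1}\rangle\le\langle L_kY_k\rangle$, and so $\Delta(\sigma,\tau)\le J(\sigma,\tau)$.

Now fix a feasible triple with $\rho\le2.019$, and fix $\gamma>\Delta^*$. Choose the unit of time so that $\gamma=1$. Some causal policy then has $\sum_{k\le K}\mathbb E(A_k-L_k)<0$ for infinitely many $K$. Applying (1) with $b=1-Y_{k+1}$ gives, on every sample path,
$$2(A_k-L_k)\ge W(Y_k,Y_{k+1})+\tfrac12(1-Y_k)^2-\tfrac12(1-Y_{k+1})^2 .$$
Summing and using Lemma 2, we obtain
$$\sum_{k\le K}\mathbb E\,u(Y_k)\le\lambda\sum_{k\le K}\mathbb E(A_k-L_k)+O(1).$$
Therefore $\liminf_K K^{-1}\sum_{k\le K}\mathbb E\,u(Y_k)\le0$.

Consider the finite MDP on $\mathcal S$ with the load transitions and the cost $r(s,x)=\mathbb E[u(Y)\mid s,x]$. Under our causal policy, the law of $s_{k+1}$ given $(s_1,x_1,\dots,s_k,x_k)$ is the transition law of this MDP. So $(s_k,x_k)_k$ is distributed as the trajectory of a randomized history-dependent policy for it, with expected stage costs $\mathbb E\,u(Y_k)$.

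By Lemma 1, some deterministic stationary $\sigma$ has $\langle u(Y)\rangle\le0$. Waiting does not affect the load, so this says that $J(\sigma,\theta)\le\rho$. In the original units, $\inf J\le\rho\gamma$. Let $\gamma\downarrow\Delta^*$, and let $\rho$ tend to $\rho^*$ along feasible triples. ∎

### Proof of Theorem 1(b) and the Numerical Lower Bound

Take $(\alpha,c_1,c_2)=(0.32,\,1.44,\,2.1745)$. Condition (2) holds because
$$(1-\alpha)c_2(c_2-2)<0.25803<0.258048=\alpha c_1(2-c_1).$$
At $\rho=2.018$ we have $V>1.8390-1.8383>0$. By continuity, the triple is also a witness for a slightly larger $\rho$. Lemma 4 and part (a) give $\rho^*>2.018$.

By Lemmas 3 and 4, the supremum of $\Delta^{\rm sp}/\Delta^*$ over the instances $I_n$ is at least every $\rho\in[2,\rho^*)$. Part (a) gives the reverse inequality. ∎

## Appendix B: Analysis of the Hard Instance

All $O(\cdot)$ terms below are uniform over policies. Each policy considered makes $(s_k,Y_{k-1})$ a finite Markov chain, so long-run frequencies exist.

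An *epoch* is the sequence of tasks between two resets. Its length $T$ is geometric with mean $1/\eta$. It is independent of the regime and of the coins that move the level.

### Proof of Lemma 4

*Step 1: Half of the tasks are slow.* In an epoch of regime $j$, the expected net change of level is $\varepsilon_j\,\mathbb E[\#\text{fast}-\#\text{slow}]$. Its absolute value is at most $H$. The frequencies of fast and slow tasks in regime $j$ therefore differ by at most $\eta H/\varepsilon_j\le1/n$.

Give a fast task type $0$, and a slow task in regime $j$ type $j$. Up to $O(1/n)$, the three types have frequencies
$$p_0=\tfrac12,\qquad p_1=\tfrac\alpha2,\qquad p_2=\tfrac{1-\alpha}2 . \tag{6}$$
If $\alpha=0$, type 1 never occurs and is omitted below.

*Step 2: An age-aware policy.* Never wait, and request a slow task exactly when the current age is below 1. Within an epoch, fast and slow tasks alternate until the level reaches $\pm H$.

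Until then, the level is the sum of a martingale whose increments have variance at most 1 and a drift term of absolute value at most 1. By Kolmogorov's inequality, given $T$, the level reaches $\pm H$ with probability at most $T/(H-1)^2$. Tasks in such epochs thus have frequency at most
$$\frac{\eta\,\mathbb ET^2}{(H-1)^2}\le\frac{2}{\eta(H-1)^2}=O(1/n).$$
So pairs of consecutive slow tasks have frequency $O(1/n)$, and $\langle Y_kY_{k+1}\rangle=O(1/n)$. By (6) and (2),
$$\Delta^*\le\frac{\alpha c_1^2+(1-\alpha)c_2^2}{2(\alpha c_1+(1-\alpha)c_2)}+O(1/n)\le1+O(1/n).$$

*Step 3: Any split policy.* In each regime, $\sigma$ and the boundary rule label every level as fast or slow. Starting from $0$, the level moves in one direction until it meets the opposite label. This takes at most $H$ moves, and hence at most $H/\varepsilon_j\le n^4$ tasks in expectation. These initial tasks have frequency at most $1/n$.

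For the rest of the epoch, the level stays on two adjacent values with opposite labels. Unless a reset occurs, each task is then followed by one of the opposite label with probability $\varepsilon_j$.

Let $m_t$ be the long-run mean of the delay that follows a task of type $t$. By Step 1, a fraction $\alpha+O(1/n)$ of the fast tasks occur in regime 1. Up to $O(1/n)$, we thus have
$$m_0=\alpha\varepsilon_1c_1=m,\qquad m_1=(1-\varepsilon_1)c_1=m,\qquad m_2=c_2 . \tag{7}$$

The generator sees only the delay, so $L_k$ takes a single value $L^{(t)}$ for each type, with $L^{(2)}\ge c_2$. Hence
$$\langle A-\rho L\rangle=\sum_tp_t\Big(\tfrac12\big(L^{(t)}\big)^2+(m_t-\rho)L^{(t)}\Big). \tag{8}$$
For $t=0,1$, the bracket is at least $-(\rho-m_t)^2/2$. For $t=2$ and large $n$, it is minimized at $L^{(2)}=c_2$, since $c_2>\rho-m_2$. By (6) and (7),
$$\langle A-\rho L\rangle\ge V/2-O(1/n).$$
For large $n$ this is positive for every split policy. ∎

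### Proof of Proposition 1

Use $I_n$ with $\alpha=0$ and $c_2=2$. Steps 1 and 2 apply, so $\Delta^*\le1+O(1/n)$.

Suppose that a randomized scheduler makes the task slow with probability $p(s)$ in state $s$. In steady state, Step 1 gives $\mathbb E\,p(s)=\frac12+O(1/n)$. Under either action, the state changes with probability $O(1/n)$. The frequency of two consecutive slow tasks is therefore $\mathbb E\,p(s)^2+O(1/n)$, which lies within $O(1/n)$ of $[\frac14,\frac12]$.

Consequently, for some $z\in[1,2]$, we have $m_2=z+O(1/n)$ and $m_0=2-z+O(1/n)$. Independent randomization of the wait only averages the brackets in (8). So, for $0<\rho<2\sqrt2-1$,
$$\langle A-\rho L\rangle\ge-\tfrac14(\rho-2+z)^2+1+z-\rho-O(1/n).$$
The main term is concave in $z$. At $z=1$ it equals $(7-2\rho-\rho^2)/4$, and at $z=2$ it equals $(12-4\rho-\rho^2)/4$. Both are positive. For large $n$, every randomized split policy therefore has AoI above $\rho$. ∎

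## Appendix C: Proof of Theorem 2

### Upper Bound

Choose the unit of time so that $\Delta^{\rm sp}=1$. For a map $\sigma:\mathcal S\to\mathcal X$, let $\nu_\sigma$ be the law of the delay when $s\sim\mu$ and $x=\sigma(s)$.

Under a split policy with scheduler $\sigma$, the delays $Y_2,Y_3,\dots$ are i.i.d. with law $\nu_\sigma$. In this appendix, $m$ denotes their mean. For $b\ge0$, (1) gives
$$2\langle A-(m+b)L\rangle\ge\mathbb E(Y-b)_+^2-b^2, \tag{9}$$
with equality under the threshold $b$. Since every threshold policy has AoI at least 1,
$$\mathbb E(Y-b)_+^2\ge b^2\qquad\text{whenever }b=1-m>0. \tag{10}$$

Put $g=0.88$, $G=1-g^2=0.2256$, and $d=g-\frac13$. Define
$$\phi(v)=G\,(1-v/d)_+^2,\qquad h(y)=\inf_{v\ge0}\big[(y+v-g)_+^2+\phi(v)\big].$$
Then $(y-g)_+^2\le h(y)\le y^2+G$ for $y\ge0$.

*Step 1: A lower bound on $h$.* Let $b\in[\frac13,g]$ and $D(b)=G+(g-b)^2$. Since $0\le g-b\le d$, every $v\ge0$ satisfies
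$$(y-b)_+\le(y+v-g)_++(g-b)(1-v/d)_+ .$$
Applying the Cauchy–Schwarz inequality and minimizing over $v$ gives
$$h(y)\ge\frac{G}{D(b)}\,(y-b)_+^2. \tag{11}$$

*Step 2: For every $\sigma$, a delay $Y\sim\nu_\sigma$ with mean $m$ satisfies*
$$\mathbb E\,h(Y)\ge(g-m)^2+\phi(m). \tag{12}$$
We consider four ranges of $m$.

If $m\ge g$, then $\phi(m)=0$. Jensen's inequality and $h(y)\ge(y-g)_+^2$ give (12).

If $\frac23\le m\le g$, then again $\phi(m)=0$. By (11) at $b=\frac13$ and Jensen's inequality,
$$\mathbb E\,h(Y)\ge\frac{G}{9D(1/3)}>0.047>(g-\tfrac23)^2\ge(g-m)^2 .$$

If $m\le0.12$, then $b=1-m\ge g$, so (10) gives $\mathbb E\,h(Y)\ge(1-m)^2$. Since $G/d>0.24$,
$$(1-m)^2-(g-m)^2=G-0.24\,m\ge G(1-m/d)\ge\phi(m).$$

Finally, let $0.12\le m\le\frac23$. Put $b=1-m$ and $z=b-\frac12\in[-\frac16,0.38]$. By (10) and (11), it suffices to show $p(z)\ge D(b)\phi(m)$, where
$$p(z)=Gb^2-D(b)(g-m)^2=-z^4+0.2888z^2+0.054144z+0.002972 .$$
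Here $D(b)=z^2-0.76z+0.37$ and
$$\phi(m)=\frac{G}{d^2}\Big(z+\frac7{150}\Big)_+^2\le0.76\,(z+0.05)_+^2 .$$

- For $z\le-0.05$, we have $\phi(m)=0$ and $z^4\le z^2/36$. Thus $p(z)\ge0.261z^2+0.054144z+0.002972$. This quadratic has a negative discriminant, so it is positive.
- For $z\ge-0.05$, expansion gives
$$p(z)-0.76(z+0.05)^2D(b)=z^2q(z)+0.027468z+0.002269,$$
where $q(z)=-1.76z^2+0.5016z+0.06346$. The function $q$ is concave, with $q(-0.05)>0$ and $q(0.38)=-0.000076$. So $z^2q(z)>-0.0001$ on $[-0.05,0.38]$. The other two terms sum to more than $0.0008$ there.

This proves (12).

*Step 3: Any causal policy.* Let $\mathcal F_k$ contain the history through $Z_{k+1}$ and all of the policy's internal randomness. The state $s_{k+1}$ is independent of $\mathcal F_k$, and $x_{k+1}=\sigma_k(s_{k+1})$ for an $\mathcal F_k$-measurable map $\sigma_k$. Given $\mathcal F_k$, the delay $Y_{k+1}$ therefore has law $\nu_{\sigma_k}$. Let $M_k$ be its mean.

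Using (1), the definition of $h$, and (12) in turn,
$$\begin{aligned}
2\,\mathbb E[A_k-gL_k\mid\mathcal F_k]&\ge(Y_k+M_k-g)_+^2-(g-M_k)^2\\
&\ge h(Y_k)-\phi(M_k)-(g-M_k)^2\\
&\ge h(Y_k)-\mathbb E[h(Y_{k+1})\mid\mathcal F_k].
\end{aligned}$$
Hence $\sum_{k\le K}\mathbb E(A_k-gL_k)$ is bounded below uniformly in $K$. Since $\sum_{k\le K}\mathbb EL_k\to\infty$, the AoI is at least $g$. ∎

### Lower Bound

Let $a=37/4$, and let $\varepsilon>0$ be small. There is one load state, and there are two nodes.

- Node 1 has delay $3$ with probability $3/4$, and delay $12$ otherwise.
- Node 2 has delay $\varepsilon$ with probability $1-\varepsilon^2$, and delay $a/\varepsilon$ otherwise.

A split policy uses only one node. Node 1 has $m=21/4$ and $\mathbb E(Y-4)_+^2=16$, so (9) with $b=4$ shows that its AoI is at least $a$. For node 2, take $b=a/(1+\varepsilon)$. Then $\mathbb E(Y-b)_+^2\ge(a-\varepsilon b)^2=b^2$, so its AoI is at least $b$. Thus $\Delta^{\rm sp}\ge a/(1+\varepsilon)$.

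Now use the waiting threshold 3, and choose node 2 exactly when the age at generation exceeds 3. The uses of node 1 are renewal points.

Every cycle ends with one step that has $L=3$ and is followed by node 1. Its expected area is $\frac92+3\cdot\frac{21}4=\frac{81}4$. With probability $1/4$, the cycle also has a step with $L=12$, whose expected area is $72+O(\varepsilon)$. In that case, long delays at node 2 add expected area $a^2/2+O(\varepsilon)$ and expected length $O(\varepsilon)$. By the renewal-reward theorem,
$$\Delta^*\le\frac{\frac{81}4+\frac14\big(72+\frac{a^2}2\big)}{3+\frac{12}4}+O(\varepsilon)=\frac{6265}{768}+O(\varepsilon).$$
Letting $\varepsilon\downarrow0$ gives the ratio $\frac{37}4\cdot\frac{768}{6265}=\frac{7104}{6265}$. ∎

## Appendix D: Proof of Theorem 3

*(a)* Take states $\{0,1,\bot\}$, one action, waiting times $\{0,1\}$, and $s'_k=s_k$. The delay is $R$ in state $\bot$ and $1$ otherwise. From $s\in\{0,1\}$, the next state is uniform on $\{0,1\}$ if the wait equals $s$, and is $\bot$ otherwise. From $\bot$, the next state is uniform on $\{0,1\}$. Start in state $0$.

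The policy $Z_{k+1}=s_k$ never enters $\bot$ and has $A_k\le2L_k$. Hence $\Delta^*\le2$.

A split policy waits equally long after states $0$ and $1$, so $\bot$ has frequency $1/3$. Its AoI is at least $\langle L^2\rangle/(2\langle L\rangle)\ge\langle L\rangle/2\ge R/6$.

*(b)* Fix $\gamma>\Delta^*$. Since $A_k\ge L_k^2/2$, some causal policy satisfies
$$\liminf_K\frac1K\sum_{k\le K}\mathbb E\big(\tfrac12L_k^2-\gamma L_k\big)\le0 .$$
Form a finite MDP that alternates between scheduler states $s$ and generator states $(y,s')$. Scheduler steps cost nothing. Choosing the wait $z$ at $(y,s')$ costs $\frac12(y+z)^2-\gamma(y+z)$.

By Lemma 1, some deterministic pair $\sigma(s)$, $f(y,s')$ has $\langle L^2/2\rangle\le\gamma\langle L\rangle$. Moreover,
$$L_kY_{k+1}\le L_kL_{k+1}\le\tfrac12(L_k^2+L_{k+1}^2).$$
Hence $\langle A\rangle\le3\langle L^2/2\rangle\le3\gamma\langle L\rangle$. Letting $\gamma\downarrow\Delta^*$ gives $\Delta^{\rm sp+}\le3\Delta^*$.

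For tightness, use $I_n$ with $\alpha=0$, $c_2=2$, $s'_k=s_{k+1}$, and the waiting set $\{0\}$. Step 2 of Appendix B gives $\Delta^*\le1+O(1/n)$. By (6) and (7), every deterministic $\sigma$ has $\langle L\rangle=1+O(1/n)$ and $\langle A\rangle=3+O(1/n)$. The ratio therefore tends to 3. ∎
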